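\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\Gam}{\Gamma}
\newcommand{\Om}{\Omega}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\ }
\newenvironment{result}[1]{\par\medskip\noindent\textbf{#1}\ \itshape}{\par\medskip}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\begin{document}

\title{The Shapley NTU value without independence of irrelevant alternatives: two axiomatization results and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove three results on Aumann's (1985) axiomatization of the Shapley value of NTU games with convex feasible sets. On Aumann's domain, with any number of players greater than two, independence of irrelevant alternatives (IIA) does \emph{not} follow from the other five axioms. This settles a problem that had been solved only for two players. On the same domain, however, IIA can be replaced by a weaker axiom of continuity. Finally, on a domain defined by a continuity condition on support functions, with neither smoothness nor ``non-levelness'' imposed, we identify the smallest solution that satisfies weak continuity and suitably stated versions of the five axioms.
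\end{abstract}

\vskip1em
\noindent JEL Classification No.: C71.

\newpage

\section{Introduction}

The core and the value are the two classical solutions for cooperative games with non-transferable utility (NTU games). The standard axiomatization of the core is due to Peleg (1985), and that of Shapley's (1969) value is due to Aumann (1985). Aumann's axioms are non-emptiness, Pareto optimality, unanimity, scale covariance, conditional additivity and independence of irrelevant alternatives (IIA). His games have convex feasible sets, obey a mild boundedness condition and possess at least one value. The feasible set of the grand coalition is required to be smooth and non-levelled.

However, the role of IIA in this theorem has remained unclear. Aumann showed that the value is the \emph{largest} solution satisfying the other five axioms. Whether it is the only one is stated as an open problem by Peleg, Sudh\"olter and Zarzuelo (2012), who solve the case of two players. In that case IIA is redundant on Aumann's domain, though not on a certain smaller domain. We know of no earlier answer for three or more players.

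Our starting point is Bhattacharya (2022), where the core is axiomatized without non-levelness. One axiom there, weak continuity, concerns small changes in the feasible set of the grand coalition alone, and it can be dispensed with for two-player non-levelled games. That paper ends with the suggestion that its axioms may be of use for other solutions and on larger classes of games. Since IIA also concerns changes in the feasible set of the grand coalition alone, we ask whether continuity can do the work of IIA. We obtain three results.

First, on Aumann's domain IIA can be replaced by continuity from above, an axiom which IIA implies (Theorem 1). Second, with three or more players it cannot simply be dropped: there is a solution other than the value that satisfies the five remaining axioms (Theorem 2). Together with the two-player result, this shows that \emph{IIA is independent of the other axioms on Aumann's domain if and only if there are at least three players}. Third, we remove smoothness and non-levelness, keeping convexity and a continuity condition on support functions. Then the five axioms, in the form given in Section 3, and Bhattacharya's weak continuity have a smallest solution. We describe it explicitly and show that it is non-empty for the superadditive games of this class (Theorem 3).

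All three proofs turn on whether a game is a sum of games that have a single value. After a small perturbation of the feasible set of the grand coalition, two such summands suffice. Without the perturbation, that set may have no admissible summands other than copies of itself, and this can happen once there are three players. The geometric phenomenon is classical: see Shephard (1963) for polytopes, Johansen (1974) and Bronshtein (1978) for convex functions, and Schneider (2014, Section 3.2) for the Baire category argument. Our Lemma 2.1 adapts their ideas to a function with prescribed behaviour at one point and at the boundary. For pure bargaining problems, where multiplicity of values does not arise, additivity and continuity were used in place of IIA by Peters (1986).

Section 2 contains the definitions and Section 3 the axioms. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Section 6 concludes.

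\section{Preliminary definitions and notation}

Fix a set of players $N=\{1,\dots,n\}$ with $n\ge 2$. A coalition is a non-empty subset of $N$, and $\subset$ denotes proper inclusion. We write $x_S$ for the restriction of $x\in\R^N$ to $S$, $x*y$ for the coordinatewise product and $\|x\|$ for the Euclidean norm. The notation $x\gg0$ means that all coordinates are positive, and then $x^{-1}$ is the vector of reciprocals. The vector of ones is $\one$ and the $i$-th unit vector is $e^i$. Put
\[
\Delta=\{\la\in\R^N_+ \mid \one\cdot\la=n\},\qquad H=\{\de\in\R^N\mid \one\cdot\de=0\},
\]
and let $B$ be the closed unit ball of $H$. \emph{The sum of two convex sets always means the closure of their vector sum.}

A set $A\subseteq\R^S$ is \emph{admissible} if it is non-empty, different from $\R^S$, closed, convex and comprehensive (that is, $A-\R^S_+\subseteq A$). Its support function is $h_A(\la)=\sup_{y\in A}\la\cdot y$. If $A\subseteq\R^N$ is admissible, a \emph{normal} at $x\in A$ is a vector $\la\in\Delta$ with $\la\cdot x=h_A(\la)$. The points that have a normal are exactly the boundary points. A boundary point is \emph{regular} if it has only one normal and this normal is strictly positive.

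We use three standard facts (see Rockafellar, 1970, Sections 10, 12 and 13).
\begin{itemize}
\item[(F1)] The restrictions to $\Delta$ of the support functions of admissible subsets of $\R^N$ are exactly the lower semicontinuous convex functions $f:\Delta\to\R\cup\{+\infty\}$ that are finite somewhere. The set is recovered as $\{y\mid \la\cdot y\le f(\la)\text{ for all }\la\in\Delta\}$, and sums of sets correspond to sums of functions.
\item[(F2)] A finite lower semicontinuous convex function on a polytope is continuous.
\item[(F3)] The normals at $x\in A$ are the zeros on $\Delta$ of the non-negative convex function $h_A(\la)-\la\cdot x$. So there is at most one if $h_A$ is strictly convex on the part of $\Delta$ where it is finite.
\end{itemize}

\begin{df}
A \textbf{game} $V$ assigns an admissible set $V(S)\subseteq\R^S$ to every coalition $S$. It is \textbf{superadditive} if $V(S)\times V(T)\subseteq V(S\cup T)$ for all disjoint coalitions $S$ and $T$.
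\end{df}

A transferable utility (TU) game $v$ is identified with the game given by $V(S)=\{y\in\R^S\mid\sum_{i\in S}y_i\le v(S)\}$. Its Shapley value is $\phi(v)$. The unanimity game $\omega_T$ gives worth $1$ to the coalitions containing $T$ and worth $0$ to the others.

The sum $U+W$, the rescaling $\mu*V$ by $\mu\gg0$, the translate $V+z$ and the relabelling $\pi V$ by a permutation $\pi$ of $N$ are defined coalition by coalition. We write $V[A]$ for the game obtained from $V$ by replacing $V(N)$ with $A$. For $\la\in\Delta$ put
\[
v_\la(S)=h_{V(S)}(\la_S),\qquad D(V)=\{\la\in\Delta\mid v_\la(N)<\infty\}.
\]

\begin{df}
A vector $x\in V(N)$ is a \textbf{value} of $V$ with \textbf{weight} $\la\in\Delta$ if $\la\gg0$, the TU game $v_\la$ is finite, and $\la*x=\phi(v_\la)$. The set of values is $\La(V)$.
\end{df}

The weight of a value $x$ is a normal at $x$, and it determines $x$. The correspondence $\La$ commutes with rescaling, translation and relabelling. In particular, if $x$ has weight $\la$, then $\la*x$ is a value of $\la*V$ with weight $\one$.

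Aumann imposes two conditions on games.

\head{C1} (Boundedness): For each coalition $S$ there is $z\in\R^N$ such that $V(S)\times\{0_{N\setminus S}\}\subseteq V(N)+z$.

\head{C2} (Smoothness and non-levelness): Every boundary point of $V(N)$ is regular.

\medskip\noindent We also apply the name C2 to admissible subsets of $\R^N$. Under C1, the TU game $v_\la$ is finite for every $\la\in D(V)$. \emph{Aumann's domain} $\Gam_A$ consists of the games that satisfy C1 and C2 and have a value.\footnote{Aumann also admits sets that are not closed, and adds an axiom saying that a game and its closure have the same solution. This is equivalent to working with closed sets and closed sums, as we do.} We call $V$ \emph{uniformly non-levelled} if the coordinates of the vectors in $D(V)$ are bounded away from zero.

In Section 5 we replace these restrictions by the following one.

\head{C3} (Continuity of support functions): The set $D(V)$ is closed and contains a strictly positive vector, and for each coalition $S$ the function $\la\mapsto v_\la(S)$ is finite and continuous on $D(V)$.

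\medskip\noindent Let $\Gam$ be the class of all games satisfying C3, with or without a value. It contains the TU games. By (F2) it also contains every game whose sets $V(S)$ are all bounded above, and hence every compactly generated game. Note that C3 implies C1: if $c$ is the maximum of $v_\la(S)-v_\la(N)$ on $D(V)$, then $z=(c/n)\one$ will do. Both $\Gam_A$ and $\Gam$ are closed under rescaling, translation and relabelling.

\begin{df}
A \textbf{solution} on a class of games assigns a set $\si(V)\subseteq V(N)$ to each game $V$ in the class. It is \textbf{anonymous} if it commutes with relabelling.
\end{df}

\section{The main axioms}

Let $\si$ be a solution on $\Gam_A$ or on $\Gam$. Each axiom applies only when all the games mentioned in it belong to the domain of $\si$.

\head{1. Non-emptiness} (NE): If $V\in\Gam_A$, then $\si(V)\ne\emptyset$.

\head{2. Pareto Optimality} (PO): Every $x\in\si(V)$ is a boundary point of $V(N)$.

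\head{3. Unanimity} (UN): $\si(\omega_T)=\{\phi(\omega_T)\}$ for every coalition $T$.

\head{4. Scale Covariance} (SC): $\si(\mu*V)=\mu*\si(V)$ for every $\mu\gg0$.

\head{5. Conditional Additivity} (CA): Let $y\in\si(U)$ and $z\in\si(W)$ be regular points of $U(N)$ and $W(N)$ respectively. If $y+z$ is a boundary point of $(U+W)(N)$, then $y+z\in\si(U+W)$.

\head{6. Independence of Irrelevant Alternatives} (IIA): If $V(N)\subseteq A$ and $x\in\si(V[A])\cap V(N)$, then $x\in\si(V)$.

\medskip On $\Gam_A$ these are Aumann's axioms, since all boundary points are then regular. We call Axioms 1--5 the \emph{basic axioms}. The next axiom is our substitute for IIA.

\head{7. Continuity from Above} (CFA): Let $A_1\supseteq A_2\supseteq\cdots$ have intersection $V(N)$. If $x\in\si(V[A_k])$ for every $k$, then $x\in\si(V)$.

\medskip IIA lets a recommendation survive any loss of options that leaves it feasible. CFA only asks that a recommendation made all along a shrinking sequence still be made in the limit. Clearly IIA implies CFA. The axiom is modelled on the proof of Theorem 2 in Bhattacharya (2022), which applies weak continuity to a decreasing sequence of feasible sets.

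The correspondence $\La$ satisfies Axioms 1--7 on either domain. For CA, a normal at $y+z$ is a normal at both $y$ and $z$. By regularity it is the weight of both, and $\phi$ is additive. For IIA, shrinking $A$ to a set that still contains $x$ does not change $v_\la$ at the weight $\la$ of $x$. The other axioms are immediate.

\section{The main characterization results}

\begin{result}{Theorem 1}
Let $n\ge2$. A solution on $\Gam_A$ satisfies NE, PO, UN, SC, CA and CFA if and only if it is $\La$.
\end{result}

The proof uses three lemmas, which we state so that they also serve in Section 5. The first is Aumann's argument for the maximality of $\La$, repeated because we need it on $\Gam$ too.

\begin{result}{Lemma 1.1}
Let $\si$ satisfy the basic axioms on $\Gam_A$ or on $\Gam$. If $x\in\si(V)$ is a regular point of $V(N)$, then $x\in\La(V)$.
\end{result}

\head{Proof.} For TU games $v$ and $w$, PO and CA give $\si(v)+\si(w)\subseteq\si(v+w)$, and these sets are non-empty by NE. Taking $v=0$ and $w=\omega_N$ and using UN, we get $\si(0)=\{0\}$. Taking $w=-v$, we see that $\si$ is single-valued on TU games, and so it is additive on them. By UN and SC it agrees with $\phi$ on positive multiples of unanimity games. Hence it agrees with $\phi$ on all TU games.

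Now let $x\in\si(V)$ be regular. By SC we may assume that its normal is $\one$. The sum of $V$ and the zero TU game is the TU game $v_\one$, and $x$ is Pareto optimal in it. By CA, $x=\phi(v_\one)$. \qed

\medskip For $t>0$ let $V^t$ be the game with $V^t(N)=V(N)$ and $V^t(S)=V(S)-t\one_S$ for $S\subset N$. The next lemma shows that weakening the proper coalitions in this way can remove all values but one.

\begin{result}{Lemma 1.2}
Let $V$ satisfy C1 and let $x$ be a value of $V$ with weight $\one$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] For each $S\subset N$ the function $\la\mapsto v_\la(S)$ is bounded and continuous on $D(V)$, and there is $\kappa>0$ with $v_\la(N)\ge\la\cdot x+\kappa\|\la-\one\|$ on $D(V)$.
\item[(b)] For each $S\subset N$ the function $\la\mapsto v_\la(S)$ is Lipschitz on $D(V)$, and $V$ is uniformly non-levelled.
\end{itemize}
Then $\La(V^t)=\{x\}$ for all sufficiently large $t$.
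\end{result}

\head{Proof.} Translation preserves the hypotheses, so assume $x=0$. Then $v_\one(N)=0$ and $v_\la(N)\ge0$. For $\la\in D(V)$ let $r(\la)$ be the Shapley value of the TU game obtained from $v_\la$ by setting the worth of $N$ to zero. We have $\one\cdot r(\la)=0$ and $r(\one)=0$, and
\[
\phi_i(v^t_\la)=\frac{v_\la(N)}n+r_i(\la)+t(1-\la_i).
\]
So $0$ is the value of $V^t$ with weight $\one$.

Suppose that $y$ is a value of $V^t$ with weight $\la\ne\one$, and put $m=\|\la-\one\|$. Sum the equations $y_i=\phi_i(v^t_\la)/\la_i$ and subtract the identity $\sum_i[r_i(\la)+t(1-\la_i)]=0$. Since $y\in V(N)$, this gives
\begin{equation}\label{walras}
0\ \ge\ \one\cdot y=\sum_{i\in N}\frac{T_i}{\la_i},\qquad
T_i=\frac{v_\la(N)}n+r_i(\la)(1-\la_i)+t(1-\la_i)^2 .
\end{equation}

In case (a), let $R$ be a bound for all the $|r_i|$ on $D(V)$. Choose $\theta>0$ such that all the $|r_i|$ are less than $\kappa/n$ at the points of $D(V)$ within distance $\theta$ of $\one$. If $m\le\theta$, then $T_i\ge(\kappa/n-|r_i(\la)|)m>0$ for all $i$. If $m>\theta$, then $T_i\ge\kappa\theta/n-R^2/(4t)$ for all $i$. So (\ref{walras}) is impossible when $t>nR^2/(4\kappa\theta)$.

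In case (b), there are constants $L$ and $\theta>0$, depending only on $V$, with $|r_i(\la)|\le Lm$ and $\theta\le\la_i\le n$. The sum in (\ref{walras}) is then at least $(t/n-nL/\theta)m^2$, which is positive when $t>n^2L/\theta$. \qed

\medskip The perturbations we use are built from the admissible sets
\[
E=\Big\{y\in\R^N\ \Big|\ \sum_{i\in N}\exp(y_i)\le n\Big\},\qquad F=2E+B.
\]
Both contain $0$ and are bounded above. On $\Delta$ we have
\[
h_E(\la)=\sum_{i\in N}\la_i\log\la_i\ \ge0,\qquad h_B(\la)=\|\la-\one\|,
\]
where $0\log0=0$. Both functions vanish at $\one$. The only point of $E$ with normal $\la\gg0$ is $(\log\la_i)_{i\in N}$.

Note that \emph{if $A$ is admissible and $h_A$ is finite at some strictly positive $\mu\in\Delta$, then $A+\ep E$ satisfies C2 for every $\ep>0$}. Indeed, $h_E$ is strictly convex on $\Delta$, so normals are unique by (F3). Suppose a normal $\la$ had a zero coordinate. Along the segment from $\la$ to $\mu$, the function $h_A$ grows at most linearly while $h_E$ starts with slope $-\infty$. The function in (F3) would then take negative values, which is impossible.

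\begin{result}{Lemma 1.3}
Let $\si$ satisfy the basic axioms on $\Gam_A$ or on $\Gam$. Let $x$ be a value of a game $V$ with weight $\one$, and let $\ep>0$.
\begin{itemize}
\item[(i)] If $V$ lies in the domain of $\si$, satisfies C2, and satisfies (a) or (b) of Lemma 1.2, then $V[V(N)+\ep E]$ lies in the domain and $x\in\si(V[V(N)+\ep E])$.
\item[(ii)] If $V$ satisfies C3, then $V[V(N)+\ep F]$ lies in the domain and $x\in\si(V[V(N)+\ep F])$.
\end{itemize}
\end{result}

\head{Proof.} $(i)$: Choose $t>\ep(1+\log n)$ so large that $\La(V^t)=\{x\}$. Define a game $W$ by
\[
W(N)=\ep E,\qquad W(S)=t\one_S-\R^S_+\quad\text{for }S\subset N.
\]
It satisfies C1, C2 and C3, and $0$ is a value of $W$ with weight $\one$. If $\la$ is the weight of any value of $W$, then
\[
\ep\la_i\log\la_i=\frac{\ep h_E(\la)}n+t(\la_i-1)\qquad\text{for all }i.
\]
So $\ep\la_i\log\la_i-t\la_i$ does not depend on $i$. The function $s\mapsto\ep s\log s-ts$ is strictly decreasing on $(0,n]$, and therefore $\la=\one$. Thus $\La(W)=\{0\}$.

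Both $V^t$ and $W$ belong to $\Gam_A$ and to the domain of $\si$. By NE, PO and Lemma 1.1, $\si(V^t)=\{x\}$ and $\si(W)=\{0\}$. Moreover,
\[
V^t+W=V[V(N)+\ep E].
\]
This game satisfies C1 and C2, satisfies C3 if $V$ does, and has $x$ as a value. So it lies in the domain, and CA gives the conclusion.

$(ii)$: The game $V[V(N)+\ep(E+B)]$ satisfies C1, C2 and C3, and has $x$ as a value with weight $\one$. It satisfies (a) with $\kappa=\ep$. Apply part $(i)$ to it. \qed

\head{Proof of Theorem 1.} We have seen that $\La$ satisfies the axioms. Let $\si$ satisfy them and take $V\in\Gam_A$. By PO and Lemma 1.1, $\si(V)\subseteq\La(V)$.

Conversely, take $x\in\La(V)$. By SC we may assume that its weight is $\one$. The set $V(N)$ is the intersection of the half-spaces $\{y\mid\la\cdot y\le v_\la(N)\}$ with $\la\in D(V)$. By the Lindel\"of property countably many of these suffice, say those given by $\la^1=\one,\la^2,\dots$. Let $P_k$ be the intersection of the first $k$.

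By Farkas' lemma, $D(V[P_k])$ is the convex hull of $\la^1,\dots,\la^k$. This polytope lies in $D(V)$, so C1 and (F2) show that $V[P_k]$ satisfies C3. Also, $x$ is a value of $V[P_k]$ with weight $\one$. Put $A_k=P_k+\frac1kF$. By Lemma 1.3$(ii)$, $x\in\si(V[A_k])$ for every $k$.

Since $F$ is convex and contains $0$, the sets $A_k$ decrease and contain $V(N)$. If $y\in A_k$ and $j\le k$, then $\la^j\cdot y\le v_{\la^j}(N)+h_F(\la^j)/k$. Hence $\bigcap_kA_k=V(N)$, and CFA gives $x\in\si(V)$. \qed

\medskip We now ask what the basic axioms imply by themselves.

\begin{result}{Theorem 2}
(i) Let $n\ge3$. There is an anonymous solution on $\Gam_A$ that satisfies NE, PO, UN, SC and CA, and violates both IIA and CFA. It omits a value of a superadditive, uniformly non-levelled game in which the feasible set of every proper coalition is bounded above.

(ii) However, let $n\ge2$ and let $V\in\Gam_A$ be uniformly non-levelled, with $V(S)$ bounded above for every $S\subset N$. Suppose also that $V(N)$ has bounded curvature, in the sense that it is the sum of a closed convex set and a Euclidean ball of positive radius. Then $\si(V)=\La(V)$ for every solution $\si$ on $\Gam_A$ that satisfies NE, PO, UN, SC and CA.
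\end{result}

Part $(i)$ also rests on three lemmas. The first two produce a smooth set $K$ that can be split only into copies of itself. The third finds a linear condition under which a game built on $K$ has a second value, so that the first can be discarded.

Let $n\ge3$, so that $\dim H\ge2$. Fix a unit vector $d\in H$ and a number $\rho\in(0,1)$; both will be specified later. Put $\Om=\rho B$, let $\Om^\circ$ be its interior in $H$, and define the convex function
\[
g(\de)=\operatorname{dist}(\de,\R_+d)^{3/2}.
\]

\begin{result}{Lemma 2.1}
There is a continuous, strictly convex function $h:\Om\to\R$ such that:
\begin{itemize}
\item[(a)] $g(\de)\le h(\de)\le g(\de)+\|\de\|^3$ on $\Om$;
\item[(b)] if $\|\de\|=\rho$, then $(h(\de)-h(s\de))/(1-s)\to\infty$ as $s\uparrow1$;
\item[(c)] if $h=h_1+h_2$ on $\Om^\circ$ with $h_1$ and $h_2$ finite and convex, then $h_1-th$ is affine on $\Om^\circ$ for some $t\in\R$.
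\end{itemize}
\end{result}

\head{Proof.} Let $\mathcal X$ be the set of continuous convex functions on $\Om$ that satisfy (a). It is convex, and complete in the uniform metric. Each of its members has its minimum $0$ at the origin, and so is non-decreasing along rays from the origin.

The function $\psi(s)=s^2\big(\rho-\sqrt{\rho^2-s^2}\big)$ is strictly increasing and strictly convex on $[0,\rho]$. It satisfies $0\le\psi(s)\le s^3$ and has infinite slope at $\rho$. So $h^*(\de)=g(\de)+\psi(\|\de\|)$ is a strictly convex member of $\mathcal X$. Call the functions $(1-\alpha)h+\alpha h^*$, with $h\in\mathcal X$ and $0<\alpha<1$, \emph{mixtures}. They are dense in $\mathcal X$, strictly convex, and greater than $g$ away from the origin.

\step{Step 1: strict convexity and (b).} For an integer $m\ge3$ let $\mathcal O_m$ consist of those $h\in\mathcal X$ with the following two properties. First, the gap
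\[
\gamma_h(\de,\de')=\frac{h(\de)+h(\de')}2-h\Big(\frac{\de+\de'}2\Big)
\]
is positive whenever $\|\de-\de'\|\ge1/m$. Second, for some $s\in(0,1)$ we have $h(\de)-h(s\de)>m(1-s)$ whenever $\|\de\|=\rho$. By compactness $\mathcal O_m$ is open. It contains every mixture, because for a mixture the last difference is at least $\alpha(\psi(\rho)-\psi(s\rho))$. So $\mathcal O_m$ is dense. A function lying in every $\mathcal O_m$ is strictly convex. It also satisfies (b), since the quotient in (b) is non-decreasing in $s$.

\step{Step 2: the functions to be avoided.} Put
\[
Z_m=\{\de\in H\mid \rho/m\le\|\de\|\le\rho-\rho/m\}.
\]
This shell is connected because $\dim H\ge2$. Let $\mathcal F_m$ consist of those $h\in\mathcal X$ that can be written on $\Om^\circ$ as a sum $h_1+h_2$ of non-negative convex functions with
\begin{equation}\label{far}
\max_{Z_m}|h_1-th-a|\ge1/m\quad\text{for every }t\in\R\text{ and every affine function }a.
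\end{equation}
The set $\mathcal F_m$ is closed. Indeed, along a convergent sequence in $\mathcal F_m$ the summands are uniformly bounded convex functions. A subsequence of them converges uniformly on compact subsets of $\Om^\circ$ (Rockafellar, 1970, Theorem 10.9), and (\ref{far}) passes to the limit for each fixed $t$ and $a$.

\step{Step 3: approximating a mixture.} To prove that $\mathcal F_m$ is nowhere dense, take a mixture $h$. Let $\eta>0$ be any number so small that $h-g>\eta$ on $Z_{2m}$, and that $\gamma_h(\de,\de')>\eta$ whenever $\|\de-\de'\|\ge\rho/(4m)$. We shall find $f\in\mathcal X\setminus\mathcal F_m$ within $\eta$ of $h$.

By compactness there are finitely many affine functions $\ell_j$ on $H$ whose maximum $\ell$ satisfies $h-\eta<\ell<h$ on $\Om$. Let $p_j$ be the gradient of $\ell_j$. After a small change in the constant terms we may assume that \emph{any of the $\ell_j$ that agree at some point have affinely independent gradients}. To see this, fix for each affinely dependent subfamily a non-trivial relation $\sum\alpha_jp_j=0$ with $\sum\alpha_j=0$. If the members of this subfamily agree somewhere, then $\sum\alpha_j\ell_j(0)=0$. So the vector of constant terms need only avoid finitely many hyperplanes.

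Put $f=\max\{g,\ell\}$. Then $f\in\mathcal X$ and $h-\eta<f\le h$, and $f=\ell$ on $Z_{2m}$. Call the compact convex sets $Q_j=\{\de\in\Om\mid\ell_j(\de)=\ell(\de)\}$ \emph{cells}. Two points of one cell have $\gamma_h<\eta$, so each cell has diameter less than $\rho/(4m)$. Let $J$ index the cells that meet $Z_m$, and let $J'\supseteq J$ index the cells that meet one of those. Every cell indexed by $J'$ lies in $Z_{2m}$, and hence in $\Om^\circ$.

Suppose a point of $\Om^\circ$ lies in exactly the cells indexed by $I$. By affine independence, for each non-empty $I'\subseteq I$ there are points arbitrarily near it that lie in exactly the cells indexed by $I'$. Three things follow. Each cell indexed by $J'$ has interior points. Two such cells $Q_i$ and $Q_j$ that meet share a relatively open part of the hyperplane $\{\ell_i=\ell_j\}$. And for $j\in J$ the boundary of $Q_j$ is the union of the sets $Q_i\cap Q_j$ with $i\ne j$.

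\step{Step 4: $f\notin\mathcal F_m$.} Let $f=f_1+f_2$ on $\Om^\circ$ with $f_1$ and $f_2$ convex. For $j\in J'$ their sum is affine on $Q_j$, so $f_1$ coincides there with an affine function $a_j$. If $i,j\in J'$ are distinct and their cells meet, then $a_i-a_j$ vanishes on $\{\ell_i=\ell_j\}$. Hence
\[
a_i-a_j=t_{ij}(\ell_i-\ell_j)
\]
for a number $t_{ij}=t_{ji}$. If three such cells $Q_i,Q_j,Q_k$ have a common point, then
\[
t_{ij}(p_i-p_j)+t_{jk}(p_j-p_k)+t_{ki}(p_k-p_i)=0,
\]
and affine independence gives $t_{ij}=t_{jk}=t_{ki}$.

Fix $j\in J$. The boundary of $Q_j$ is connected, since $\dim H\ge2$. It is the union of the finitely many closed sets $Q_i\cap Q_j$, and two of these that meet carry the same number $t_{ij}$. So $t_{ij}$ is a number $t_j$ that does not depend on $i$. If $i,j\in J$ and their cells meet, it follows that $t_i=t_j$ and $a_i-t_i\ell_i=a_j-t_j\ell_j$. The cells indexed by $J$ all meet the connected set $Z_m$ and cover it. Therefore $t=t_j$ and $a=a_j-t\ell_j$ are the same for all $j\in J$, and $f_1=tf+a$ on $Z_m$. Thus $f\notin\mathcal F_m$, and $\mathcal F_m$ is nowhere dense.

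\step{Step 5: conclusion.} By Baire's theorem some $h\in\mathcal X$ lies in every $\mathcal O_m$ and in no $\mathcal F_m$. It remains to check (c), so let $h=h_1+h_2$. Since $0$ minimizes $h$, there is a subgradient $p$ of $h_1$ at $0$ such that $-p$ is a subgradient of $h_2$ at $0$. Moving the affine function $h_1(0)+p\cdot\de$ from $h_1$ to $h_2$, we may assume that both are non-negative.

Fix $k\ge3$. For every $m\ge k$, the restriction of $h_1$ to $Z_k$ is within $1/m$ of the finite-dimensional space spanned by $h$ and the affine functions. So $h_1=th+a$ on $Z_k$ for some $t$ and some affine $a$. As $h$ is not affine on any open set, $t$ and $a$ do not depend on $k$. The identity therefore holds on $\Om^\circ\setminus\{0\}$, and by continuity at $0$. \qed

\medskip Fix such a function $h$ and define
\[
K=\{y\in\R^N\mid(\one+\de)\cdot y\le h(\de)\text{ for all }\de\in\Om\}.
\]
By (F1), $K$ is admissible, $h_K(\one+\de)=h(\de)$ for $\de\in\Om$, and $h_K=+\infty$ on the rest of $\Delta$. Vectors in $\one+\Om$ have all coordinates at least $1-\rho$. So $K$ satisfies C2, by (F3). It contains $0$, and the normal there is $\one$.

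\begin{result}{Lemma 2.2}
Let $K=K_1+K_2$, where $K_1$ and $K_2$ are admissible, satisfy C2 and contain $0$. Then $K_1=tK$ and $K_2=(1-t)K$ for some $t\in(0,1)$.
\end{result}

\head{Proof.} Put $h_j(\de)=h_{K_j}(\one+\de)$. These functions are non-negative and their sum on $\Om$ is $h$. By (a), $0\le h_j(\de)\le h(\de)=o(\|\de\|)$ near the origin. So the affine function in (c) is zero, and $h_1=th$ and $h_2=(1-t)h$ on $\Om^\circ$, with $0\le t\le1$. If $t=0$, every vector in $\one+\Om^\circ$ is a normal of $K_1$ at $0$, contrary to C2. Likewise $t\ne1$.

By (F2), applied to each radius, the two identities hold on all of $\Om$. By (b), both $h_j$ then have infinite outward slope at every boundary point of $\Om$. Being convex, they equal $+\infty$ outside $\Om$. Now apply (F1). \qed

\medskip For a family $a=(a^S)_{S\subset N}$ of vectors $a^S\in\R^S$, define a game $G_a$ by
\[
G_a(N)=K,\qquad G_a(S)=a^S-\R^S_+\quad\text{for }S\subset N.
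\]
As in a hedonic game, each proper coalition has a single best pay-off vector. The game $G_a$ satisfies C1 and C2 and is uniformly non-levelled.

For $\la\in\R^N$ let $M_a\la\in H$ be the Shapley value of the TU game that gives worth $\la_S\cdot a^S$ to each $S\subset N$ and worth $0$ to $N$. This vector is linear in $\la$ and linear in $a$. The origin is a value of $G_a$ if and only if $M_a\one=0$. We call $a$ \emph{unstable} if
\[
M_a\one=0\qquad\text{and}\qquad d\cdot M_ad>0.
\]

\begin{result}{Lemma 2.3}
If $a$ is unstable, then $G_a$ has a value whose weight is not $\one$.
\end{result}

\head{Proof.} Write $M=M_a$. For $\de\in\Om$ put
\[
y(\de)=(\one+\de)^{-1}*\Big(M\de+\frac{h(\de)}n\one\Big).
\]
Then $(\one+\de)\cdot y(\de)=h(\de)$, and $y(\de)$ is a value with weight $\one+\de$ as soon as it belongs to $K$. Let $p(\de)$ be the orthogonal projection of $y(\de)$ on $H$. It is continuous in $\de$, and $p(\de)=M\de+O(\|\de\|^2)$ because $h(\de)=O(\|\de\|)$.

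Let $\eta>0$. Since $h$ is strictly convex, the function $\de'\mapsto(p(\de)+\eta d)\cdot\de'-h(\de')$ has a unique maximizer on $\Om$, and this maximizer depends continuously on $\de$. By Brouwer's theorem there is a point $\de=\de_\eta$ such that, with $q=p(\de)+\eta d$,
\begin{equation}\label{vi}
q\cdot(\de'-\de)\le h(\de')-h(\de)\qquad\text{for all }\de'\in\Om.
\end{equation}
We have $\de_\eta\ne0$, for otherwise (\ref{vi}) would give $\eta s\le h(sd)\le s^3$ for all small $s>0$.

We claim that the points $\de_\eta$ stay away from $0$. Suppose instead that $r=\|\de_\eta\|\to0$ along some sequence of values of $\eta$. Write $\de_\eta=sd+w$, where $sd$ is the point of the ray $\R_+d$ nearest to $\de_\eta$. Then $0\le s\le r$, $\|w\|\le r$ and $d\cdot w\le0$. The last inequality gives
\[
q\cdot w\le p(\de_\eta)\cdot w\le Cr\|w\|
\]
for a constant $C$ independent of $\eta$. Putting $\de'=sd$ in (\ref{vi}) and using (a), we get
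\[
\|w\|^{3/2}\le h(\de_\eta)\le s^3+q\cdot w\le r^3+Cr^2.
\]
Hence $\|w\|=o(r)$ and $s=r+o(r)$. Putting $\de'=2sd$, which lies in $\Om$ for small $r$, we get
\[
s\,q\cdot d\le8s^3+q\cdot w=o(r^2).
\]
On the other hand,
\[
s\,q\cdot d\ \ge\ s\,p(\de_\eta)\cdot d=r^2\,d\cdot Md+o(r^2).
\]
Since $d\cdot Md>0$, this is a contradiction, and the claim follows.

Let $\de\ne0$ be a limit point of $\de_\eta$ as $\eta\to0$. It satisfies (\ref{vi}) with $q=p(\de)$. So for every $\de'\in\Om$,
\[
(\one+\de')\cdot y(\de)=h(\de)+p(\de)\cdot(\de'-\de)\le h(\de').
\]
Thus $y(\de)\in K$. \qed

\head{Proof of Theorem 2.} \emph{Proof of part (i)}: A \emph{transformation} is a map $\tau(y)=\pi(\mu*y)+z$, where $\pi$ is a relabelling, $\mu\gg0$ and $z\in\R^N$. The transformations form a group, which acts on games. Call a pair $(V,x)$ \emph{exceptional} if $V=\tau G_a$ and $x=\tau(0)$ for some transformation $\tau$ and some unstable $a$. Define
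\[
\si(V)=\{x\in\La(V)\mid(V,x)\text{ is not exceptional}\}.
\]
This solution satisfies PO. It commutes with transformations, so it is anonymous and satisfies SC. No transformation takes $K$ to a half-space, so $\si(V)=\La(V)$ whenever $V(N)$ is a half-space. In particular UN holds.

\smallskip\noindent NE: If $V$ occurs in no exceptional pair, then $\si(V)=\La(V)\ne\emptyset$. So it suffices to consider $V=G_a$ with $a$ unstable. Let $y$ be the value given by Lemma 2.3, and suppose that $(G_a,y)$ is exceptional. Then $K=\tau K$ and $y=\tau(0)$ for some transformation $\tau$, with scaling vector $\mu$.

The function $h_K$ is finite exactly on the cone $\mathcal C$ generated by $\one+\Om$. This cone is invariant under relabelling, so $K=\tau K$ implies $\mu*\mathcal C=\mathcal C$. Thus $\mathcal C$ contains all coordinatewise powers of $\mu$. Ratios of coordinates are bounded on $\mathcal C\setminus\{0\}$, so $\mu$ is a multiple of $\one$. But then $\one$ is a normal of $\tau K=K$ at $\tau(0)=y$. The weight of $y$ is a different normal, contrary to C2. Hence $y\in\si(G_a)$.

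\smallskip\noindent CA: Let $y\in\si(U)$ and $z\in\si(W)$, with $y+z$ on the boundary of $(U+W)(N)$. Then $y+z\in\La(U+W)$. Suppose that the pair $(U+W,y+z)$ is exceptional. Translate $U$ by $-y$ and $W$ by $-z$, and then apply a suitable common rescaling and relabelling. In this way we may assume that $y=z=0$ and $U+W=G_a$, with $a$ unstable.

By Lemma 2.2, $U(N)=tK$ and $W(N)=(1-t)K$ with $0<t<1$. For $S\subset N$, the support functions of $U(S)$ and $W(S)$ are convex and have a linear sum on $\R^S_+$. So both are linear there, and $U(S)$ and $W(S)$ are translates of $-\R^S_+$. Therefore
\[
U=tG_b,\qquad W=(1-t)G_c,\qquad a=tb+(1-t)c
\]
for some families $b$ and $c$. Since $0$ is a value of $U$ and of $W$, we have $M_b\one=M_c\one=0$. Since
\[
0<d\cdot M_ad=t\,d\cdot M_bd+(1-t)\,d\cdot M_cd,
\]
at least one of $b$ and $c$ is unstable. So $(U,0)$ or $(W,0)$ is exceptional, a contradiction.

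\smallskip It remains to choose $d$ and $\rho$ and to exhibit an unstable family. Take $d=(e^1-e^2)/\sqrt2$ and a number $\beta$ with $1/n<\beta<1/(n-1)$. Put $a^S=b^S-\beta\one_S$, where
\[
b^S=\begin{cases}
e^2_S&\text{if }S=N\setminus\{1\},\\
e^1_S&\text{if }S=N\setminus\{k\}\text{ with }k\ne1,\\
0&\text{if }|S|\le n-2.
\end{cases}
\]
The number $\one_S\cdot a^S$ depends only on $|S|$, so $M_a\one=0$ by symmetry. Since $\one\cdot d=0$, we have $M_ad=M_bd-\beta d$. The TU game $w$ that defines $M_bd$ vanishes except on coalitions of size $n-1$, and so
\[
\phi_1(w)-\phi_2(w)=\frac{w(N\setminus\{2\})-w(N\setminus\{1\})}{n-1}=\frac{\sqrt2}{n-1}.
\]
Hence $d\cdot M_ad=1/(n-1)-\beta>0$, and $a$ is unstable.

If $S$ and $T$ are disjoint coalitions with $S\cup T\ne N$, then $(b^S,b^T)=0\le b^{S\cup T}$. If they partition $N$, then $z=(a^S,a^T)$ satisfies $\one\cdot z\le1-n\beta<0$. Choose $\rho$ so small that $(\one+\de)\cdot z\le0$ for all $\de\in\Om$ and each of these finitely many vectors $z$. Since $h\ge0$, they all belong to $K$. So $G_a$ is superadditive.

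We have $0\in\La(G_a)\setminus\si(G_a)$. By Theorem 1, $\si$ violates CFA, and hence IIA. The failure of IIA can also be seen directly: $K$ lies in the half-space $A=\{y\mid\one\cdot y\le0\}$, and $0\in\si(G_a[A])$.

\medskip\noindent\emph{Proof of part (ii)}: By PO and Lemma 1.1, $\si(V)\subseteq\La(V)$. Take $x\in\La(V)$ and rescale so that its weight is $\one$. The ball becomes an ellipsoid, so
\[
v_\la(N)=h_C(\la)+\|\mu*\la\|
\]
for some closed convex set $C$ and some $\mu\gg0$. The other hypotheses are preserved. In particular $D(V)\subseteq\Delta_\theta=\{\la\in\Delta\mid\la\ge\theta\one\}$ for some $\theta>0$.

On the compact set $\Delta_\theta$, the Hessian of $\|\mu*\la\|$ is uniformly positive definite in the directions of $H$, and the Hessian of $h_E$ is bounded. So for small $\ep>0$ the function $f(\la)=v_\la(N)-\ep h_E(\la)$ is strictly convex on $D(V)$. It is lower semicontinuous on $\Delta$ and infinite outside $D(V)$. By (F1) and (F3), $f$ is the support function of an admissible set $A$ that satisfies C2, and $A+\ep E=V(N)$.

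The convex function $f(\la)-\la\cdot x$ vanishes at $\one$ and is at least $-\ep h_E(\la)$, where $h_E(\la)=O(\|\la-\one\|^2)$. So its directional derivatives at $\one$ are non-negative, and it is non-negative on $\Delta$. Thus $x\in A$, and $x$ is a value of $V[A]$ with weight $\one$.

For $S\subset N$ the set $V(S)$ is bounded above. So $V[A]$ satisfies C1. Also, $\la\mapsto v_\la(S)$ is finite and convex on $\Delta$, and hence Lipschitz on $\Delta_\theta$. Therefore $V[A]$ belongs to $\Gam_A$ and satisfies (b) of Lemma 1.2. By Lemma 1.3$(i)$, $x\in\si(V[A+\ep E])=\si(V)$. \qed

\section{A related continuity property and its implication without non-levelness}

We now pass to the class $\Gam$, in which $V(N)$ may have corners and level faces. Here we use the continuity axiom of Bhattacharya (2022) in its original form.

\head{8. Weak Continuity} (WC): Let $A_k\to V(N)$ in the Hausdorff distance. If $x^k\in\si(V[A_k])$ for every $k$ and $x^k\to x$, then $x\in\si(V)$.

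\medskip Unlike CFA, this axiom lets the pay-off vector move. On the other hand, a decreasing sequence of unbounded sets need not converge to its intersection in the Hausdorff distance.

Without non-levelness, zero weights must be considered. Shapley (1969) admits them freely. Accordingly, for $V\in\Gam$ let $\La^0(V)$ be the set of $x\in V(N)$ such that $\la*x=\phi(v_\la)$ for some $\la\in D(V)$. The axioms lead to a more selective notion.

\begin{df}
A vector $x\in V(N)$ is a \textbf{limit value} of $V\in\Gam$ if there are strictly positive vectors $\la^k\in D(V)$ and real numbers $\eta_k\to0$ such that
\begin{equation}\label{lim}
x^k=(\la^k)^{-1}*\big(\phi(v_{\la^k})+\eta_k\one\big)\ \longrightarrow\ x.
\end{equation}
The set of limit values is $\La^*(V)$.
\end{df}

The device of replacing zero weights by limits of positive ones is familiar from Myerson (1991, Chapter 9), and the existence proof below is the usual fixed-point argument. What we add is the axiomatic derivation.

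\begin{result}{Theorem 3}
(i) The solution $\La^*$ satisfies NE, PO, UN, SC, CA and WC on $\Gam$, and it is contained in every solution on $\Gam$ that satisfies them. For any such solution $\si$, a regular point of $V(N)$ belongs to $\si(V)$ if and only if it belongs to $\La(V)$.

(ii) We have $\La(V)\subseteq\La^*(V)\subseteq\La^0(V)$ for every $V\in\Gam$. If $V\in\Gam$ is superadditive, then $\La^*(V)\ne\emptyset$.

(iii) For $n\ge3$, minimality in part (i) cannot be improved to uniqueness: $\La^0$ satisfies the same six axioms and differs from $\La^*$.
\end{result}

We prove part $(i)$ by means of two lemmas.

\begin{result}{Lemma 3.1}
On $\Gam$ we have $\La\subseteq\La^*\subseteq\La^0$. Both $\La^*$ and $\La^0$ satisfy the basic axioms and WC.
\end{result}

\head{Proof.} Constant sequences give the first inclusion. For the second, pass to a subsequence in (\ref{lim}) along which $\la^k\to\la\in D(V)$. By C3, $\la*x=\phi(v_\la)$.

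The weight of a point of $\La^0(V)$ is a normal at that point, so the regular points of $\La^0(V)$ lie in $\La(V)$. Hence every solution between $\La$ and $\La^0$ satisfies NE, PO, UN and CA. For SC, when $V$ is replaced by $\mu*V$, replace a weight $\la$ by $c\,\mu^{-1}*\la$, where $c>0$ is chosen to keep it in $\Delta$. In (\ref{lim}) multiply $\eta_k$ by the corresponding factor $c$ as well. These factors are bounded, so SC follows for both solutions.

For WC, let $A_k\to V(N)$. For large $k$ we have $D(V[A_k])=D(V)$, and $h_{A_k}(\la)-v_\la(N)\to0$ uniformly on this set. Replacing $V$ by $V[A_k]$ adds $\frac1n(h_{A_k}(\la)-v_\la(N))\one$ to $\phi(v_\la)$. A limit of points of $A_k$ lies in $V(N)$. So WC for $\La^0$ follows from C3 on taking a convergent subsequence of weights.

For $\La^*$, let $y^k\in\La^*(V[A_k])$ converge to $x$. Choose a vector of the form (\ref{lim}) for the game $V[A_k]$ that is within $1/k$ of $y^k$ and whose number $\eta$ is less than $1/k$ in absolute value. By the previous paragraph these vectors have the form (\ref{lim}) for $V$, with numbers $\eta_k\to0$. So $x\in\La^*(V)$. \qed

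\begin{result}{Lemma 3.2}
If $\si$ satisfies the basic axioms and WC on $\Gam$, then $\La^*(V)\subseteq\si(V)$ for every $V\in\Gam$.
\end{result}

\head{Proof.} Let $x\in\La^*(V)$, with $\la^k$, $\eta_k$ and $x^k$ as in (\ref{lim}). By (F1) there is an admissible set $C_k$ with
\[
h_{C_k}(\la)=\max\{v_\la(N)+n\eta_k,\ \la\cdot x^k\}\qquad\text{for }\la\in\Delta.
\]
The game $V[C_k]$ satisfies C3. The two terms in the maximum are equal at $\la^k$, so $x^k$ is a value of $V[C_k]$ with weight $\la^k$.

Put $\gamma_k=\max\{|\eta_k|,\|x^k-x\|\}$. Since $x\in V(N)$, the support functions of $C_k$ and $V(N)$ differ by at most $n\gamma_k$ on $D(V)$. Thus
\[
V(N)-\gamma_k\one\subseteq C_k\subseteq V(N)+\gamma_k\one,
\]
and $C_k\to V(N)$ in the Hausdorff distance.

Apply Lemma 1.3$(ii)$ to $\la^k*V[C_k]$ and use SC. For every $\ep_k>0$ this gives
\[
x^k\in\si(V[A_k]),\qquad\text{where }A_k=C_k+\ep_k(\la^k)^{-1}*F.
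\]
The set $F$ contains $0$ and is bounded above. So we may choose $\ep_k$ with $C_k\subseteq A_k\subseteq C_k+\frac1k\one$. Then $A_k\to V(N)$, and WC gives $x\in\si(V)$. \qed

\medskip Lemmas 3.1, 3.2 and 1.1 prove part $(i)$, and also the inclusions in part $(ii)$.

\head{Proof of the remainder of Theorem 3.} Let $V\in\Gam$ be superadditive and put $b_i=\max V(\{i\})$. For strictly positive $\la\in D(V)$, every marginal contribution of player $i$ in $v_\la$ is at least $\la_ib_i$. So the vector $y(\la)=\la^{-1}*\phi(v_\la)$ satisfies $y(\la)\ge b$.

Fix a strictly positive $\mu\in D(V)$ and put $D_k=(1-\frac1k)D(V)+\frac1k\mu$. This is a compact convex set of strictly positive vectors, and $\mu\in D_k\subseteq D(V)$. By C3 and Kakutani's theorem there is $\la^k\in D_k$ that maximizes $\la\mapsto\la\cdot y(\la^k)-v_\la(N)$ on $D_k$. This function vanishes at $\la^k$, so
\[
\la\cdot y(\la^k)\le v_\la(N)\qquad\text{for all }\la\in D_k.
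\]
The case $\la=\mu$, together with $y(\la^k)\ge b$, shows that the sequence $y(\la^k)$ is bounded. Let $x$ be a limit point. By continuity $\la\cdot x\le v_\la(N)$ on all of $D(V)$. So $x\in V(N)$, and $x$ is a limit value with $\eta_k=0$. This proves part $(ii)$.

For part $(iii)$, by Lemma 3.1 we need only separate $\La^0$ from $\La^*$. Let $V(N)=e^1-\R^N_+$ and $V(S)=-\R^S_+$ for $S\subset N$. The vector $e^1-e^2$ belongs to $\La^0(V)$, with weight $ne^3$. In this game all coordinates of $\phi(v_\la)+\eta\one$ are equal, whatever $\la$ and $\eta$ may be. So no limit value has two coordinates of opposite signs. \qed

\section{A concluding remark}

The solution in Theorem 2$(i)$ remains a counterexample when restricted to the superadditive games in $\Gam_A$, since both games that exhibit the failure of IIA are superadditive. The proof of Theorem 1 does not restrict in the same way, because the auxiliary game $W$ of Lemma 1.3 is not superadditive. We do not know whether continuity can replace IIA when only superadditive games are admitted.

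\section*{References}

\begin{description}

\item Aumann, R. J. (1985). ``An axiomatization of the non-transferable utility value''. \emph{Econometrica}, \textbf{53}, 599--612.

\item Bhattacharya, A. (2022). ``A look back at the core of games in characteristic function form: some new axiomatization results''. arXiv:2208.01690.

\item Bronshtein, E. M. (1978). ``Extremal convex functions''. \emph{Siberian Mathematical Journal}, \textbf{19}, 6--12.

\item Johansen, S. (1974). ``The extremal convex functions''. \emph{Mathematica Scandinavica}, \textbf{34}, 61--68.

\item Myerson, R. B. (1991). \emph{Game Theory: Analysis of Conflict}. Harvard University Press.

\item Peleg, B. (1985). ``An axiomatization of the core of cooperative games without side payments''. \emph{Journal of Mathematical Economics}, \textbf{14}, 203--214.

\item Peleg, B., P. Sudh\"olter and J. M. Zarzuelo (2012). ``On the impact of independence of irrelevant alternatives: the case of two-person NTU games''. \emph{SERIEs}, \textbf{3}, 143--156.

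\item Peters, H. (1986). ``Simultaneity of issues and additivity in bargaining''. \emph{Econometrica}, \textbf{54}, 153--169.

\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\item Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition. Cambridge University Press.

\item Shapley, L. S. (1969). ``Utility comparison and the theory of games'' in \emph{La D\'ecision}, pp. 251--263. Paris: \'Editions du CNRS.

\item Shephard, G. C. (1963). ``Decomposable convex polyhedra''. \emph{Mathematika}, \textbf{10}, 89--95.

\end{description}

\end{document}
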